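\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{tikz}

\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\indeg}{\mathrm{indeg}}
\newcommand{\cC}{\mathcal{C}}

\title{On Learning a Hidden Directed Graph of Known Shape with Path Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning a Directed Graph of Known Shape}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We ask how many path queries are needed to reconstruct a directed graph that is promised to be isomorphic to one of $L$ listed shapes. The graphs are rooted and acyclic and have no transitive edges. They have $n$ vertices, degree at most $d$, height at most $h$, and at most $k$ more edges than a tree, where $d\ge3$, $k\ge1$ and $h\ge4\log_2 n$. For the hardest list we prove the randomized lower bound
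\[
\Omega\bigl(n\log n+n\min\{n,\ dk\min\{h,\ L+\min\{d,k\}\}\}\bigr),
\]
and we give a randomized algorithm whose query complexity is within a factor $O(\log n)$ of it. For bounded-degree almost-trees ($k=1$) the complexity is $\Theta(n\log n+n\min\{h,L\})$. Thus the $\Omega(nh)$ lower bound of Janardhanan and Reyzin disappears when the shape is known. Extra edges remain an obstacle: with linearly many of them, one known shape of degree $3$ and logarithmic height requires $\Omega(n^2)$ queries.

\keywords{Graph learning \and Path queries \and Lower bounds \and Permutation groups.}
\end{abstract}

\section{Introduction}

A learner who reconstructs a hidden graph from queries has two things to discover. One is the \textbf{shape} of the graph, meaning its isomorphism type. The other is the position of each named vertex within that shape. Sometimes the first is available in advance. For instance, a network may have been built from one of a few blueprints, with no record of which machine was installed where. This paper determines how much such knowledge is worth.

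We work with the \textbf{path queries} of Wang and Honorio~\cite{WH}, in which the learner names vertices $u$ and $v$ and is told whether $v$ can be reached from $u$. They learned rooted trees of degree $d$ with $O(dn\log^2n)$ expected queries, and Afshar et al.~\cite{AGMO} obtained the optimal $O(n\log n)$ for bounded degree.

Janardhanan and Reyzin~\cite{JR} showed that one additional edge changes the problem. For bounded-degree almost-trees of height $h$, they gave an algorithm using $O(n\log^3n+nh)$ queries and a lower bound of $\Omega(nh)$, and they asked what happens with several extra edges. Afshar and Goodrich~\cite{AG} sharpened the one-edge bound to $\Theta(n\log n+nh)$. The lower bound in~\cite{JR} hides an edge that leaves one of the $\Theta(h)$ legs of a caterpillar. Different legs give different shapes, so that argument does not tell us whether the labelling alone is hard to learn.

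To separate the two difficulties, we give the learner a list of $L$ shapes that includes the true one. We allow $k\ge1$ extra edges and degree $d\ge3$, keeping the requirement that there are no cycles or transitive edges. For height bounds $h\ge4\log n$, Theorem~\ref{thm:main} shows that the randomized query complexity of the hardest list is
\[
n\log n+n\min\{n,\ dk\min\{h,\ L+\min\{d,k\}\}\}
\]
up to a factor $O(\log n)$. In this range of parameters we obtain the following.
\begin{itemize}
\item For one extra edge and bounded degree, the complexity is $\Theta(n\log n+n\min\{h,L\})$, with no logarithmic gap (Corollary~\ref{cor:one}). For $h=\omega(\log n)$, any proof of the $\Omega(nh)$ bound must therefore use $\Omega(h)$ shapes.
\item For one known shape and bounded degree, the worst-case complexity is $n\min\{n,k\}$ up to logarithmic factors, however large the height is. It is quadratic for a shape of degree $3$ and height $O(\log n)$.
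\item For large degree, a further factor $\min\{d,k\}$ appears. For example, one known shape whose degree, height and number of extra edges are all $O(n^{1/3})$ requires $\Omega(n^2)$ queries.
\end{itemize}
Listing all shapes removes the promise and gives the setting of the question in~\cite{JR}. That end of the range is elementary, and most of our work concerns short lists.

Our lower bounds run many caterpillars in parallel, so that symmetry conceals the extra edges. To show that no construction does substantially better, we first learn a spanning subgraph that is defined without reference to the vertex names. We then query whole orbits of vertex pairs under its automorphisms. The analysis uses the group theory behind Luks's isomorphism test for bounded-degree graphs~\cite{Luks,BCP,LS}. We count only queries and make no claim about running time.

Known shapes have been considered before. Faigle and Tur\'an~\cite{FT} studied the task of deciding whether a hidden poset is isomorphic to a given one, whereas for us the isomorphism is a promise. Afshar and Goodrich~\cite{AG} learned one particular shape, the butterfly, with $O(n^{3/2}\log^2n)$ path queries. Bastide and Groenland~\cite{BG} proved, for a range of $d$, that labelling a fixed tree takes $\Omega(dn\log_dn)$ queries; for small $k$ and $L$ this can exceed our lower bound, by at most a logarithmic factor. Gerbner et al.~\cite{GINPZ} proved a quadratic bound for labelling a known tree of linear degree with distance queries. Finally, posets of width $w$ can be sorted with $O(n(w+\log n))$ queries~\cite{DKMRV}, but our graphs can have linear width.

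\section{Preliminaries}

The hidden graph $G$ has a known vertex set $V$ of size $n$. A path query $(u,v)$ returns whether $u$ \emph{reaches} $v$, that is, whether there is a directed path from $u$ to $v$. Every vertex reaches itself. A graph is \emph{rooted} if some vertex, the root, reaches all vertices. An edge $(u,v)$ is \emph{transitive} if there is another path from $u$ to $v$. Degrees count both incoming and outgoing edges, and logarithms are to base $2$.

\begin{definition}[$k$-almost-tree, depth, height]
A $k$-almost-tree is a rooted acyclic graph with no transitive edges and at most $n-1+k$ edges. The depth of a vertex is the length of a longest path to it from the root. The height is the largest depth.
\end{definition}

\begin{definition}[shape, query complexity]
A shape is an isomorphism class of directed graphs. An algorithm learns a list of shapes if, for every graph $G$ on $V$ with a listed shape, it outputs the edge set of $G$ with probability at least $2/3$. Its cost is its largest expected number of queries on such a graph. We write $q(n,d,k,h,L)$ for the optimal cost of the hardest list of at most $L$ shapes of $k$-almost-trees with $n$ vertices, degree at most $d$ and height at most $h$.
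\end{definition}

\begin{definition}[sources, sinks, convex sets]
Let $A(v)$ be the set of vertices that reach $v$ and $D(v)$ the set of vertices that $v$ reaches. A vertex $v\in S$ is a source of $S$ if $A(v)\cap S=\{v\}$, and a sink of $S$ if $D(v)\cap S=\{v\}$. The set $S$ is convex if every directed path between two of its vertices stays in $S$. It is an antichain if none of its vertices reaches another.
\end{definition}

A vertex with at least two parents is a \emph{hybrid}. For $S\subseteq V$, let $k(S)$ be the sum of $\indeg(v)-1$ over the hybrids $v\in S$, with in-degrees taken in $G$. This quantity is additive over disjoint sets, and $k(V)\le k$. We will use three elementary facts.

\begin{lemma}\label{lem:basic}
Let $G$ be a $k$-almost-tree and $S$ a known set of vertices.
\begin{enumerate}
\item[(a)] If $S$ has $s$ sources, they can be found with $O(s|S|)$ queries. The same holds for sinks.
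\item[(b)] If $S$ is convex and $v\in S$ has $s$ children in $S$, they can be found with $O((s+1)|S|)$ queries. The same holds for parents.
\item[(c)] If $S$ is convex and $v\in S$, every antichain in $A(v)\cap S$ has at most $1+k(S)$ vertices.
\end{enumerate}
The procedures in (a) and (b) are deterministic.
\end{lemma}

\begin{proof}
(a) Scan $S$, replacing the current vertex whenever the next vertex reaches it. By transitivity the scan ends at a source. Delete its descendants and repeat. The sources of the remaining set are exactly the other sources of $S$. Sinks are symmetric.

(b) By convexity and the absence of transitive edges, the children of $v$ in $S$ are the sources of $(D(v)\cap S)\setminus\{v\}$. Likewise its parents in $S$ are the sinks of $(A(v)\cap S)\setminus\{v\}$.

(c) Every vertex of $A(v)\cap S$ other than $v$ has an outgoing edge within this set. Choosing one for each gives a tree directed toward $v$ with at most $1+k(S)$ leaves. The paths from the leaves cover the tree, and an antichain meets each path at most once.\qed
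\end{proof}

\section{Learnability results}

This section proves the following theorem. All implied constants are absolute unless we say that $d$ is fixed.

\begin{theorem}\label{thm:main}
Let $n\ge128$, $d\ge3$, $k\ge1$, $L\ge1$ and $h\ge4\log n$ be integers, and put
\[
B=n\log n+n\min\{n,\ dk\min\{h,\ L+\min\{d,k\}\}\}.
\]
Then $q(n,d,k,h,L)=\Omega(B)$ and $q(n,d,k,h,L)=O(B\log n)$.
\end{theorem}

\subsection{Learning without the list}

We first record what is possible if the list is ignored. The method is the top-down procedure that Afshar and Goodrich~\cite{AG} use for short trees.

\begin{proposition}\label{prop:nolist}
For $k\ge1$, a $k$-almost-tree of degree at most $d$ and height at most $h$ can be learned deterministically with $O(n\min\{n,dkh\})$ queries.
\end{proposition}

\begin{proof}
Querying all pairs gives $O(n^2)$. For the other bound, find the root and process each vertex once, going downward. Given $D(v)$, find the children of $v$ and their descendant sets with $O(d|D(v)|)$ queries. Vertices of equal depth form an antichain, so Lemma~\ref{lem:basic}(c) gives
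\[
\sum_v|D(v)|=\sum_v|A(v)|\le n(k+1)(h+1).
\]
The total cost is therefore $O(ndkh)$.\qed
\end{proof}

\subsection{Learning with a list of shapes}

\subsection*{Lower bound}

\begin{theorem}\label{thm:lower}
Take parameters as in Theorem~\ref{thm:main}. Among the shapes of $k$-almost-trees with $n$ vertices, degree at most $d$ and height at most $h$, there exist
\begin{enumerate}
\item[(a)] a list of at most $L$ shapes that requires $\Omega(n\min\{n,dk\min\{h,L\}\})$ queries;
\item[(b)] a single shape that requires $\Omega(n\min\{n,dk\min\{h,d,k\}\})$ queries;
\item[(c)] a single shape that requires $\Omega(n\log n)$ queries.
\end{enumerate}
These are bounds on the expected cost of algorithms with error at most $1/3$.
\end{theorem}

As in~\cite{JR}, we hide edges that each affect only one query. We add them to the following highly symmetric graph, drawn in Figure~\ref{fig:frame}.

For powers of two $1\le a\le M$, let $T(a,M)$ be the tree whose root has $a$ children, each the root of a complete binary tree with $M/a$ leaves. We call these $a$ subtrees its \emph{branches}. The tree has at most $2M$ vertices and height at most $1+\log M$.

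Let $N$ be the power of two with $n/8<N\le n/4$. Take powers of two $a\le K$ and positive integers $\ell,\delta$ such that
\begin{equation}\label{eq:par}
a\le d-1,\qquad \delta\le d-2,\qquad \ell\le h/4,\qquad K\ell\delta\le n/16.
\end{equation}
The \emph{frame} $F$ is built in four steps.
\begin{enumerate}
\item Take a copy of $T(a,K)$, called the top tree, and a second copy with its edges reversed, directed toward a vertex $z$.
\item Join each leaf of the top tree to the corresponding leaf of the reversed tree by a directed path with $\ell$ internal vertices. Give each internal vertex $\delta$ new children, called \emph{legs}. A leg has \emph{position} $i$ if its parent is the $i$th internal vertex of its path.
\item Add an edge from $z$ to the root of a copy of $T(a,N)$, called the bottom tree. Its leaves are the \emph{targets}.
\item Add a root $r$ with two children: the root of the top tree, and the root of a balanced binary tree that brings the number of vertices to $n$.
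\end{enumerate}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex,scale=0.9,
  v/.style={circle,fill,inner sep=1.4pt},
  o/.style={circle,draw,inner sep=1.4pt}]
\node[v,label=left:$r$] (r) at (0,0) {};
\node[v] (s) at (1,0) {};
\node[v,label=above:$z$] (z) at (7,0) {};
\node[v] (y) at (8,0) {};
\node (pad) at (0.3,-1.3) {\small padding};
\draw[->] (r)--(s); \draw[->] (r)--(pad); \draw[->] (z)--(y);
\foreach \e/\m in {1/a,-1/b}{
  \foreach \x in {2,...,6}{\node[v] (\m\x) at (\x,0.8*\e) {};}
  \foreach \x/\xx in {2/3,3/4,4/5,5/6}{\draw[->] (\m\x)--(\m\xx);}
  \foreach \x in {3,4,5}{
    \node[o] (t\m\x) at (\x+0.4,1.5*\e) {};
    \draw[->] (\m\x)--(t\m\x);}
  \draw[->] (s)--(\m2); \draw[->] (\m6)--(z);
  \node[v] (c\m) at (9,0.7*\e) {};
  \node[o] (p\m) at (10,1.1*\e) {};
  \node[o] (q\m) at (10,0.3*\e) {};
  \draw[->] (y)--(c\m); \draw[->] (c\m)--(p\m); \draw[->] (c\m)--(q\m);}
\draw[->,dashed] (ta4) to[bend left=22] (pa);
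\node at (4.4,-1.95) {\small legs};
\node at (10,-1.55) {\small targets};
\end{tikzpicture}
\caption{A schematic frame with $a=K=2$, $\ell=3$ and $\delta=1$. The dashed edge changes the answer to one query.}\label{fig:frame}
\end{figure}

The first three steps use at most $4K+K\ell(1+\delta)+2N\le7n/8$ vertices, so the last step is possible.

Let $M$ be any matching directed from legs to targets. The graph $F+M$ is rooted and acyclic, has degree at most $d$, and has $K-1+|M|$ more edges than a tree. Its height is at most
\[
\ell+6+2\log K+\log N\le\ell+3\log n\le h.
\]
Its hybrids lie in the reversed tree or are matched targets. In both cases the parents form an antichain, so there are no transitive edges.

Moreover, \emph{adding $M$ changes only the answers to the queries in $M$}. Indeed, targets have no children, and the parent of every leg already reaches all targets through $z$.

\begin{proof}[of Theorem~\ref{thm:lower}]
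We start with the usual bound for unordered search. Suppose the hidden graph is $G'+e$, where $G'$ is fixed, $e$ is uniform in a set $R$ of $s\ge6$ pairs, and adding $e$ changes only the answer to $e$. Every deterministic algorithm satisfies
\begin{equation}\label{eq:search}
\Pr[\text{it is correct and makes at most $s/6$ queries in $R$}]\le\frac{s/6+1}{s}\le\frac13.
\end{equation}
To see this, run it on $G'$ until it stops or is about to exceed this budget. The run is the same on $G'+e$ unless $e$ has been queried, and its output is correct for at most one $e$. By averaging, \eqref{eq:search} also holds for randomized algorithms.

\smallskip
(a) Set $a=1$. Let $K$ be the largest power of two not exceeding $\min\{k,n/16\}$, and put
\[
\ell=\Bigl\lfloor\min\Bigl\{L,\frac h4,\frac n{16K}\Bigr\}\Bigr\rfloor,
\qquad
\delta=\Bigl\lfloor\min\Bigl\{d-2,\frac n{16K\ell}\Bigr\}\Bigr\rfloor.
\]
These values satisfy~\eqref{eq:par}. If one of the three minima is attained by its last term, then $K\ell\delta\ge n/32$. Otherwise $K\ell\delta=\Omega(dk\min\{h,L\})$.

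Hide $F+e$, where $e$ is uniform among the $s=K\ell\delta N$ leg--target pairs. This graph has $K\le k$ extra edges. Every automorphism of the top tree extends to the paths and the reversed tree. Independently, we may permute sibling legs and apply any automorphism of the bottom tree. Hence the shape of $F+e$ depends only on the position of the leg, and at most $\ell\le L$ shapes occur. By~\eqref{eq:search}, an algorithm with success probability $2/3$ makes more than $s/6$ queries with probability at least $1/3$. Its cost is at least $s/18$, as required.

\smallskip
(b) For $k\le3$, use part (a) with $L=1$. For $k\ge4$, let $K$ be the largest power of two not exceeding $\min\{k/2,n/16\}$. Let $\ell$ be the largest power of two not exceeding
\[
\min\Bigl\{\frac K2,\frac{d-1}2,\frac h4,\frac n{16K}\Bigr\}.
\]
Set $a=2\ell$ and define $\delta$ as in (a). Then $a\le K$, condition~\eqref{eq:par} holds, and the same case distinction gives
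\[
K\ell\delta=\Omega(\min\{n,dk\min\{h,d,k\}\}).
\]

Choose a tuple $(e_1,\dots,e_\ell)$ of leg--target pairs uniformly, subject to three conditions: the leg of $e_i$ has position $i$; the legs lie below distinct branches of the top tree; and the targets lie in distinct branches of the bottom tree. Hide $F+\{e_1,\dots,e_\ell\}$, which has $K-1+\ell\le k$ extra edges. All these graphs have the same shape. We can map any tuple to any other by permuting the branches of each tree, then applying automorphisms inside the branches, and then permuting sibling legs.

Fix $i$ and condition on all $e_j$ with $j\ne i$. In each tree, $\ell+1$ of the $2\ell$ branches remain available. Thus $e_i$ is uniform on a set of
\[
s=\Bigl(\frac{\ell+1}{2\ell}\Bigr)^2K\delta N\ge\frac{K\delta N}4\ge6
\]
pairs. Apply~\eqref{eq:search} and average over the conditioning. With probability at least $2/3-1/3$, the algorithm makes more than $s/6$ queries that start at legs of position $i$. These sets of queries are disjoint for different $i$, so the expected total is at least $\ell s/18=\Omega(K\ell\delta n)$.

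\smallskip
(c) Take $F+e$ with $a=K=\ell=\delta=1$. It is rooted and every vertex has at most two children, so it has at most $2^n$ automorphisms and at least $n!/2^n$ copies on $V$. A deterministic algorithm identifies at most $2^t$ copies within $t$ queries. Put $t=\lfloor\log(n!/2^n)\rfloor-2$ and hide a uniformly random copy. Any algorithm succeeds within $t$ queries with probability at most $1/4$. Success probability $2/3$ therefore requires expected cost at least $5t/12=\Omega(n\log n)$.\qed
\end{proof}

Since $\min\{h,L+\min\{d,k\}\}\le\min\{h,L\}+\min\{h,d,k\}$, the lower bound of Theorem~\ref{thm:main} follows.

\subsection*{Upper bound}

The next theorem has no dependence on the height.

\begin{theorem}\label{thm:upper}
Let $k\ge1$. Algorithm~\ref{alg:main} learns any list of $L$ shapes of $k$-almost-trees of degree at most $d$, with error probability at most $n^{-2}$ and expected cost
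\[
O\bigl(n(k+\log n)(d+\log n)+ndk(L+\min\{k,d\log n\})\bigr).
\]
\end{theorem}

This cost is $O\bigl((n\log n+ndk(L+\min\{d,k\}))\log n\bigr)$. Together with Proposition~\ref{prop:nolist}, it gives the upper bound of Theorem~\ref{thm:main}.

The algorithm follows the two-stage plan of~\cite{JR}: find a spanning subgraph, and then find the remaining edges. An arbitrary spanning tree is a poor starting point here, because it could correspond to any of up to $2^k$ spanning trees of a listed shape. We use instead a subgraph $\sk(G)$, the \emph{skeleton}, that every isomorphism preserves.

\begin{algorithm}
\caption{Reconstruct From List}\label{alg:main}
\begin{algorithmic}[1]
\State compute $G_0=\sk(G)$ \Comment{Lemma~\ref{lem:skeleton}}
\State $\cC_0\gets$ all graphs $H$ on $V$ with a listed shape and $\sk(H)=G_0$
\State \Return \textsc{Find-Missing-Edges}$(G_0,\cC_0)$ \Comment{Algorithm~\ref{alg:missing}}
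\end{algorithmic}
\end{algorithm}

\subsubsection*{Finding the skeleton.}
We split the graph recursively by descendant sets, as in~\cite{WH,JR,AG}. To avoid arbitrary choices, we use all tied splitting vertices at once.

Let $S$ be convex with $|S|\ge2$. Call $v\in S$ \emph{heavy} if $|D(v)\cap S|>|S|/2$, and \emph{light} otherwise. Let $Z$ be the set of sinks of the set of heavy vertices. If $Z\ne\emptyset$, the \emph{pivots} of $S$ are the vertices of $Z$ and their children in $S$. If $Z=\emptyset$, the pivots are the sources of $S$. The \emph{signature} of $v\in S$ is the set of pivots that reach it, and the \emph{parts} of $S$ are the classes of equal signature. Signatures only grow along a directed path, so parts are convex.

\begin{definition}[cells, skeleton]
The set $V$ is a cell, and the parts of any cell with at least two vertices are cells. For a vertex $v$ other than the root, let $S_v$ be the smallest cell that contains $v$ and some other vertex of $A(v)$. The skeleton $\sk(G)$ consists of all edges $(u,v)$ of $G$ with $u\in S_v$.
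\end{definition}

By convexity $S_v$ contains a parent of $v$, so $\sk(G)$ is a rooted spanning subgraph. The definition does not use vertex names. Hence, for every permutation $\gamma$ of $V$,
\begin{equation}\label{eq:canon}
\sk(\gamma G)=\gamma\,\sk(G).
\end{equation}

\begin{lemma}\label{lem:cells}
Let $S$ be a cell with $|S|\ge2$. Every part of $S$ has at most $|S|/2$ vertices. The number of pivots, and the total number of sources of all the parts, are both $O(d(1+k(S)))$.
\end{lemma}

\begin{proof}
A part whose signature contains a light pivot has at most $|S|/2$ vertices. This covers every part when $Z=\emptyset$, so suppose $Z\ne\emptyset$. The part with empty signature avoids $D(z)$ for $z\in Z$, and so has fewer than $|S|/2$ vertices. It remains to consider a signature that contains some $z\in Z$ and no light pivot. Every other descendant of $z$ in $S$ is reached from a child of $z$ in $S$, which is a light pivot. So this part is $\{z\}$.

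Next, every source of a part is a pivot, a hybrid, or a source of $S$. Any other vertex has a unique parent, which lies in $S$ by convexity and has the same signature.

We claim that every cell has at most one source that is not a hybrid. This holds for $V$; assume it holds for $S$. In the part with empty signature there are no pivots, so its non-hybrid sources are sources of $S$. In a part with nonempty signature, every non-hybrid source is a pivot, because a source of $S$ with nonempty signature is itself a pivot. Two pivots with the same signature would reach each other, so the part contains at most one pivot. This proves the claim. In particular, $S$ has at most $1+k(S)$ sources.

Finally, $Z$ is an antichain. Counting pairs $(z,v)$ with $z\in Z$ and $v\in D(z)\cap S$, and using Lemma~\ref{lem:basic}(c), gives $|Z|\cdot|S|/2\le|S|(1+k(S))$. Whether or not $Z$ is empty, there are thus at most $2(d+1)(1+k(S))$ pivots. The remaining sources of parts consist of at most $k(S)$ hybrids and at most one other vertex.\qed
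\end{proof}

\begin{lemma}\label{lem:skeleton}
The skeleton of a $k$-almost-tree of degree at most $d$ can be computed with error probability at most $n^{-2}$, using $O(n(k+\log n)(d+\log n))$ expected queries.
\end{lemma}

\begin{proof}
We process cells recursively. Consider a cell $S$ with $m=|S|\ge2$, and put $\kappa=1+k(S)$. The main task is to determine the heavy vertices exactly.

Draw $t=\lceil32\ln n\rceil$ independent uniform samples from $S$. With $mt$ queries, find the set $U$ of vertices of $S$ that reach at least $t/4$ samples. By Hoeffding's inequality, a given heavy vertex is left out of $U$ with probability at most $e^{-t/8}\le n^{-4}$. Assume for now that this never happens. Each sample is reached by at most $\kappa$ members of any antichain in $S$, so antichains in $U$ have at most $4\kappa$ vertices.

While $U\ne\emptyset$, pick $x\in U$ uniformly and find $A(x)\cap S$ and $D(x)\cap S$. If $x$ is heavy, declare all of $A(x)\cap U$ heavy and remove it from $U$. Otherwise declare all of $D(x)\cap U$ light and remove it. These declarations are correct.

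By Dilworth's theorem, the current set $U$ can be partitioned into at most $8\kappa$ chains of the reachability order, each entirely heavy or entirely light. If their sizes are $c_i$, the expected number of vertices removed in one step is at least
\[
\frac1{|U|}\sum_i\frac{c_i^2}{2}\ge\frac{|U|}{16\kappa}.
\]
So $U$ is nonempty after $j$ steps with probability at most $n(1-1/(16\kappa))^j$. The expected number of steps is $O(\kappa\log n)$, and each costs at most $2m$ queries.

Now use Lemma~\ref{lem:basic} to find $Z$ and the pivots. Query the signatures, and find the sources of each part and their parents in $S$. The in-degrees of these sources sum to at most their number plus $k(S)$. By Lemma~\ref{lem:cells}, all of this takes $O(d\kappa m)$ queries. We have $S_v=S$ exactly when $v$ is a source of its part but not of $S$, so the edges found into these sources are exactly the skeleton edges contributed by $S$.

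The expected cost of $S$ is thus $O((1+k(S))|S|(d+\log n))$. The cells at recursion level $j$ are disjoint and have size at most $n/2^j$. Summing over cells with at least two vertices gives
\[
\sum_S(1+k(S))|S|\le\sum_{0\le j\le\log n-1}\Bigl(n+\frac{kn}{2^j}\Bigr)\le n\log n+2kn.
\]

A union bound over these cells and their vertices shows that the sampling fails with probability at most $n^{-2}$. We give up if a computed part has more than half the vertices of its cell, and we never repeat a query. A failed run then makes at most $n^2$ queries, which adds at most $1$ to the expectation.\qed
\end{proof}

\subsubsection*{Finding the missing edges.}
Each edge that we discover can break some symmetry of the known graph. We need to bound how often this can affect a single vertex.

Let $\mathcal G_d$ be the class of finite groups whose composition factors all embed in the symmetric group on $d$ points. We use two published facts; see also~\cite[Sections~1 and~2.2]{GNS}.
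\begin{enumerate}
\item[(G1)] The class $\mathcal G_d$ is closed under subgroups and quotients. It contains the stabilizer of any vertex in the automorphism group of a connected graph of degree at most $d$ (Luks~\cite{Luks}).
\item[(G2)] For an absolute constant $c$, every primitive permutation group on $m$ points that lies in $\mathcal G_d$ has order at most $m^{cd}$. The polynomial bound is due to Babai, Cameron and P\'alfy~\cite{BCP}; for the linear exponent see Liebeck and Shalev~\cite{LS}.
\end{enumerate}

\begin{lemma}\label{lem:orbits}
Let $G_0$ be a rooted acyclic graph with $n$ vertices and degree at most $d$. Let $\Aut(G_0)=\Gamma_0\ge\Gamma_1\ge\cdots$ be a chain of subgroups. For every vertex $w$, the orbits $\Gamma_tw$ and $\Gamma_{t+1}w$ differ for at most $cd\log n$ values of $t$.
\end{lemma}

\begin{proof}
The group $\Gamma_0$ fixes the root, so $\Gamma_0\in\mathcal G_d$ by (G1). Choose subgroups $M_0<M_1<\dots<M_s=\Gamma_0$, each maximal in the next, where $M_0$ is the stabilizer of $w$. The indices $m_j=|M_j:M_{j-1}|$ have product $|\Gamma_0w|\le n$. The action $\pi_j$ of $M_j$ on the cosets of $M_{j-1}$ is primitive, so $|\pi_j(M_j)|\le m_j^{cd}$.

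By the orbit--stabilizer theorem,
\[
|\Gamma_tw|=\prod_{j=1}^s|\Gamma_t\cap M_j:\Gamma_t\cap M_{j-1}|.
\]
The $j$th factor is the size of the orbit of the coset $M_{j-1}$ under $\pi_j(\Gamma_t\cap M_j)$. Whenever $\Gamma_tw$ shrinks, one of these groups is therefore replaced by a proper subgroup, and its order at least halves. For each $j$ this happens at most $cd\log m_j$ times. Summing over $j$ proves the lemma.\qed
\end{proof}

Algorithm~\ref{alg:missing} maintains a known subgraph $G_t$, a family $\cC_t$ of candidates for $G$, and a group $\Gamma_t$ of automorphisms of $G_t$. In each round it takes a query on which some candidate disagrees with $G_t$, and asks every image of that query under $\Gamma_t$.

\begin{algorithm}
\caption{Find Missing Edges}\label{alg:missing}
\begin{algorithmic}[1]
\Function{Find-Missing-Edges}{$G_0,\cC_0$}
\State $t\gets0$; $\Gamma_0\gets\Aut(G_0)$
\While{some $H\in\cC_t$ has an edge $(u,v)$ outside $G_t$}
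\State among all such $H,u,v$, choose one minimizing the depth of $v$ in $G_t$\label{line:choose}
\State take a path in $G_t$ from the root to $u$
\State $b\gets$ the first vertex on it that does not reach $v$ in $G_t$
\State query every pair in $R_t=\{(\gamma b,\gamma v):\gamma\in\Gamma_t\}$
\State $X_t\gets\{y:\text{some }(x,y)\in R_t\text{ was answered yes}\}$
\State find all parents of each vertex of $X_t$ \Comment{Lemma~\ref{lem:basic}(b)}\label{line:parents}
\State $G_{t+1}\gets G_t$ together with all edges entering vertices of $X_t$
\State $\cC_{t+1}\gets$ the members of $\cC_t$ consistent with this round's answers
\State $\Gamma_{t+1}\gets\{\gamma\in\Gamma_t:\gamma X_t=X_t,\ \gamma G_{t+1}=G_{t+1}\}$
\State $t\gets t+1$
\EndWhile
\State \Return $G_t$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:missing}
Let $k\ge1$, and let $G_0$ be a rooted spanning subgraph of $G$. Let $\cC_0$ be a family of $k$-almost-trees on $V$ of degree at most $d$, each containing $G_0$, with $G\in\cC_0$. Suppose $\cC_0$ meets at most $L$ orbits of $\Aut(G_0)$ acting on graphs. Then Algorithm~\ref{alg:missing} returns $G$ after $O(ndk(L+\min\{k,d\log n\}))$ queries.
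\end{lemma}

\begin{proof}
\emph{Correctness.} The true graph is never discarded. The procedure in line~\ref{line:parents} is deterministic and correct for every candidate. Hence all members of $\cC_{t+1}$ have the same edges entering vertices of $X_t$ as $G$ does, and by induction they contain $G_{t+1}$. When the loop ends, $G=G_t$.

The vertex $b$ exists because $u$ does not reach $v$ in $G_t$; otherwise $(u,v)$ would be transitive in $H$. Note that $b$ reaches $v$ in $H$ but not in $G_t$. So each round either discards $H$ or adds the edge $(u,v)$, and the loop terminates.

\smallskip
\emph{The size of a round.} Put $W_t=\Gamma_tv$. We claim that
\begin{equation}\label{eq:size}
|R_t|\le d(k+1)|W_t|.
\end{equation}
The vertex $b$ is not the root, and its predecessor $p$ on the chosen path reaches $v$ in $G_t$. Fix $y\in W_t$. The vertices $\gamma p$, over all $\gamma\in\Gamma_t$ with $\gamma v=y$, reach $y$ in $G_t$ and have equal depth there. Lemma~\ref{lem:basic}(c), applied to $G_t$, shows that there are at most $k+1$ of them. Each $\gamma b$ is a child of one of them, which proves~\eqref{eq:size}.

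\smallskip
\emph{The cost of finding parents.} Let $y\in X_t$. Some vertex reaches $y$ in $G$ but not in $G_t$. On a path witnessing this, let $(u',v')$ be the last edge outside $G_t$. Then $v'$ reaches $y$ in $G_t$. Since $G\in\cC_t$, line~\ref{line:choose} ensures that the depth of $v'$ in $G_t$ is at least that of $v$, which equals that of $y$. Hence $v'=y$.

So $y$ gains an incoming edge in this round. It already has a parent in $G_0$, so it is a hybrid of $G$. It lies in no later set $X_{t'}$, because all its incoming edges are now known. The in-degrees of the hybrids sum to at most $2k$, and line~\ref{line:parents} therefore costs $O(nk)$ queries in total. It also follows that at most $k$ rounds have $X_t\ne\emptyset$.

\smallskip
\emph{Rounds with $X_t=\emptyset$.} We first prove by induction that
\begin{equation}\label{eq:inv}
\text{if }\gamma\in\Gamma_0\text{ and }J,\gamma J\in\cC_t,\text{ then }\gamma\in\Gamma_t.
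\end{equation}
This is trivial for $t=0$. Suppose $J,\gamma J\in\cC_{t+1}$. By induction $\gamma\in\Gamma_t$, so $\gamma R_t=R_t$ and $\gamma G_t=G_t$. The pairs of $R_t$ that are positive in $\gamma J$ are the images of those positive in $J$. Both graphs agree with the answers received, so $\gamma X_t=X_t$. Both graphs also have the same edges entering vertices of $X_t$, so $\gamma$ preserves this set of edges. Thus $\gamma G_{t+1}=G_{t+1}$, proving~\eqref{eq:inv}.

Now suppose $X_t=\emptyset$, and let $H$ be the candidate chosen in this round. If $\gamma\in\Gamma_0$ and $\gamma H\in\cC_t$, then $(\gamma b,\gamma v)\in R_t$ by~\eqref{eq:inv}. This pair is positive in $\gamma H$ and was answered no, so $\gamma H$ is discarded. The round thus eliminates all remaining candidates in one $\Gamma_0$-orbit. There are at most $L-1$ such rounds, and by~\eqref{eq:size} they cost $O(ndkL)$ queries in total.

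\smallskip
\emph{Rounds with $X_t\ne\emptyset$.} Fix a vertex $w$ and consider such a round with $w\in W_t$. If $w\notin X_t$, then $\Gamma_{t+1}w\subseteq W_t\setminus X_t$, so the orbit of $w$ shrinks. By Lemma~\ref{lem:orbits} this happens at most $cd\log n$ times. If $w\in X_t$, all later orbits of $w$ lie in $X_t$. No remaining candidate has an unknown edge entering a vertex of $X_t$, so $w$ lies in no later set $W_{t'}$.

Hence $w\in W_t$ for at most $\min\{k,1+cd\log n\}$ of these rounds. Summing~\eqref{eq:size} bounds their cost by $O(ndk\min\{k,d\log n\})$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Suppose the skeleton is computed correctly. Then $G\in\cC_0$. By~\eqref{eq:canon}, any isomorphism between two members of $\cC_0$ is an automorphism of $G_0$. So $\cC_0$ meets at most $L$ orbits of $\Aut(G_0)$, and Lemmas~\ref{lem:skeleton} and~\ref{lem:missing} give the stated cost. Runs in which the sampling fails have probability at most $n^{-2}$ and use at most $n^2$ distinct queries.\qed
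\end{proof}

For one extra edge and bounded degree, any spanning tree can replace the skeleton, and the logarithmic gap closes.

\begin{corollary}\label{cor:one}
For fixed $d\ge3$, and all $n\ge128$, $L\ge1$ and $h\ge4\log n$,
\[
q(n,d,1,h,L)=\Theta(n\log n+n\min\{h,L\}).
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives the lower bound, and Proposition~\ref{prop:nolist} gives $O(nh)$. Afshar and Goodrich~\cite[Section~4]{AG} find a rooted spanning tree $G_0$ of a fixed-degree almost-tree with $O(n\log n)$ queries, with high probability. Run their algorithm, giving up if it exceeds this bound. Let $\cC_0$ consist of all graphs on $V$ that have a listed shape and contain $G_0$.

A $1$-almost-tree has at most two rooted spanning trees. The pairs $(H,G_0)$ with $H\in\cC_0$ therefore fall into at most $2L$ isomorphism classes. An isomorphism between two such pairs is an automorphism of $G_0$, so $\cC_0$ meets at most $2L$ orbits. By Lemma~\ref{lem:missing}, another $O(nL)$ queries determine $G$.\qed
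\end{proof}

\section{Open problems}

A factor $O(\log n)$ remains between the bounds of Theorem~\ref{thm:main}. In particular, we do not know whether every known shape of bounded degree can be learned with $O(n\log n+nk)$ queries. Our bounds also concern the hardest shape with given parameters, and it would be useful to characterize the complexity of each individual shape. Finally, the quadratic example of degree $3$ hides just one edge, whose endpoints would be exposed if the degree of each named vertex were given. Do the shape and these degrees together make every rooted acyclic graph of bounded degree, without transitive edges, learnable with a nearly linear number of queries?

\end{document}
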